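# Log-optimal portfolio and consumption from wealth–action data: Minimax regret and optimal randomization under arbitrary bounded drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a logarithmic investor who trades $m$ risky assets, observes only her own actions and wealth, and competes with the constant portfolios in a compact convex no-shorting set. The covariance is constant and known. The drift is an arbitrary process with Sharpe ratio at most $B$, and it may react to her past trades.

For every horizon $T$, we identify the limit of the minimax regret as the trading mesh $\Delta\to0$, with $B\to\infty$ and $B^2\Delta\to0$. Without consumption, it is the logarithm of the lowest price of Cover's hindsight option over normalized volatility processes $S$ satisfying $\operatorname{tr}S^{-2}\le1$. Imposing no-shorting on the mean of the randomized portfolio does not change this limit.

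Now let $m\ge2$, let the benchmark set have nonempty interior and largest variance $\kappa\le B^2$, and let $T\to\infty$ with $B^2\Delta\to0$. Then a mean-constrained Gaussian policy with an explicit temperature schedule is asymptotically minimax. Without consumption its worst-case regret is asymptotic to $2(m-1)\sqrt{\kappa T}$, while deterministic policies incur linear regret. If, in addition, the drift cannot react and $B^2=\kappa$, the constant $2$ becomes $\pi/2$ for unrestricted learners and lies between these two values for mean-constrained ones.

## 1. Introduction

Continuous-time reinforcement learning, as developed by Wang, Zariphopoulou and Zhou (2020) and Jia and Zhou (2023), explores an unknown environment by randomizing the control. Li, Wang and Zhou (2026) and Li, Yu, Yuan and Zeng (2026) reconcile this with a ban on short sales by constraining only the mean of the randomized portfolio. The latter paper solves the entropy-regularized portfolio and consumption problem. It also proposes an algorithm that uses wealth–action data alone: sample Gaussian portfolios on a grid, pool the observations, and update the mean by a quadratic program.

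The convergence theorem of that paper concerns exact policy iteration in a known market with constant coefficients. The temperature is a free parameter, and the loss incurred while learning is not quantified. We therefore ask how much utility must be lost by learning from one's own wealth, whether the mean constraint adds to this loss, and which randomization minimizes it. The restriction on the data is essential, since a price taker who sees all prices has no informational reason to randomize (Dai et al., 2025). We treat logarithmic utility, and we replace the constant drift by an arbitrary bounded process.

When prices are observed, universal portfolio theory gives the answer (Cover, 1991; Jamshidian, 1992). Ordentlich and Cover (1998) showed that the cost of competing with constant portfolios is the price of an option on the best one in hindsight. Garivaltis (2019) studies its replication in continuous time.

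Observing only wealth is a form of bandit feedback, for which less precise results are available. For smooth, strongly convex losses, the regret is of order $\sqrt T$ up to logarithmic factors (Agarwal, Dekel and Xiao, 2010; Shamir, 2013; Hazan and Levy, 2014). Huang, Jia and Zhou (2024) prove sublinear regret for mean–variance learning in a Black–Scholes market. Sharp constants are known in some models with a fixed unknown parameter (Kobzar and Kohn, 2022; Gradina, 2026). Adversarial games with full information have finite-dimensional scaling limits (Drenska and Kohn, 2020). For a game with partial information, Bayraktar, Ekren and Zhang (2022) formally derive an equation on Wasserstein space and obtain bounds from it. We know of no earlier exact formula for the minimax regret of portfolio choice under bandit feedback.

Our first tool is a reconstruction of the unobserved returns. A position reveals the return in its own direction, whatever its size. Randomizing the direction gives an unbiased reconstruction of all returns, with an inflated volatility matrix $S$ subject to $\operatorname{tr}S^{-2}\le1$. Such estimators are standard (Dani, Hayes and Kakade, 2007; see Ying, 2024, for continuous time). Here the reconstruction is also tradable, so the investor can hedge a hindsight option written on it. The mean of the hedge satisfies the portfolio constraint automatically.

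Our second tool shows that no other use of the data does better. The market knows the benchmark and reveals it gradually through the drift. It rescales the drift to offset the learner's exploration, so that her normalized observations have a prescribed limit law. This borrows the insider of Kyle (1985) and Back (1992); see also De Meyer and Moussa Saley (2003). Lattimore and György (2021) give a related duality between estimator-based algorithms and Bayesian regret bounds. The two sides match exactly here because the set of feasible matrices $S$ is convex.

Our results, all for logarithmic utility and constant known covariance, are the following.

(i) For every horizon, Theorem 3.1 expresses the minimax regret as the value of a finite-dimensional volatility control problem. It applies to drifts that may react to past trades, in the limit of fine grids and large drift bounds. The mean constraint does not affect the value.

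(ii) Theorem 4.1 gives a finite-time guarantee for a mean-constrained Gaussian policy. For at least two assets and a full-dimensional benchmark set, Theorem 4.2 shows that its leading constant is optimal on long horizons and fine grids. A fixed drift bound $B\ge\sqrt\kappa$ suffices for this. Proposition 4.3 shows that randomization is necessary.

(iii) For drifts that cannot react, with $B=\sqrt\kappa$ and no consumption, Theorem 4.4 finds the sharp long-horizon constant among unrestricted learners. The policy in (ii) is within a factor $4/\pi$ of it.

Section 2 sets up the model. Section 3 states the exact formula, and Section 4 treats Gaussian policies and long horizons. An auxiliary lemma and all proofs are in the appendices.

## 2. Market Model

Let $W$ be an $m$-dimensional Brownian motion for a filtration $\mathbb F=(\mathcal F_t)_{t\le T}$, which may carry further randomness. There is a bank account with rate $r$. The excess returns of the risky assets have drift $e_t$ and a constant nonsingular volatility matrix $\sigma$. The investor knows $r$ and $\sigma$. Set
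$$\Sigma:=\sigma\sigma^\top,\qquad \theta_t:=\sigma^{-1}e_t,\qquad R_t:=\int_0^t\theta_s\,ds+W_t .$$
Thus $|\theta_t|$ is the maximal instantaneous Sharpe ratio.

We represent a vector $u$ of wealth fractions by its exposure $x=\sigma^\top u$. Fix a nonempty compact convex set $\mathcal U\subset\mathbb R^m_+$, for example the no-shorting portfolios under a leverage cap. Put
$$K:=\sigma^\top\mathcal U,\qquad \kappa:=\max_{x\in K}|x|^2 .$$

Actions are drawn at the times $t_i=i\Delta$, where $\Delta=T/n$. The draws use independent uniform seeds $\xi_0,\dots,\xi_{n-1}$, which are independent of $\mathcal F_T$. The exposure $A_t=A_i$ is held on $[t_i,t_{i+1})$, and wealth satisfies
$$dX_t/X_t=(r-c_t)\,dt+A_t^\top dR_t,$$
where $c$ is the relative consumption rate.

**Definition 2.1.** A *learner* is a sequence of Borel kernels $\pi_i$ from the earlier actions and the wealth path on $[0,t_i]$ to $\mathbb R^m$. The action $A_i$ is drawn from $\pi_i$ using $\xi_i$. The learner is *mean-constrained* if the mean of $\pi_i$ always belongs to $K$.

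As in Li, Yu, Yuan and Zeng (2026), the individual draws of a mean-constrained learner may contain short positions.

**Definition 2.2.** A *market* is a filtered space as above together with a process $\theta$ that, on each $[t_i,t_{i+1})$, is progressively measurable for $\mathcal F_t\vee\sigma(\xi_0,\dots,\xi_{i-1})$. It is *exogenous* if $\theta$ is $\mathbb F$-progressive.

A market may thus depend on past trades, but not on the current draw. Write $\mathbb E_i$ for expectation given $\mathcal F_{t_i}\vee\sigma(\xi_0,\dots,\xi_{i-1})$. Under this conditioning, $A_i$ is independent of the drift and the returns in period $i$.

The objective is
$$\mathbb E\Big[\log X_T+\omega\int_0^T\log(c_tX_t)\,dt\Big],$$
where $\omega=1$ includes consumption and $\omega=0$ omits it. Set
$$g(t):=1+\omega(T-t),\qquad G(t):=\int_0^tg(s)\,ds .$$
By Itô's formula and Fubini's theorem, the objective is the sum of a constant, $\mathbb E\int_0^T(\omega\log c_t-g(t)c_t)\,dt$, and
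$$J(A):=\mathbb E\int_0^Tg(t)\Big(A_t^\top\theta_t-\tfrac12|A_t|^2\Big)dt .$$
The rate $c_t=\omega/g(t)$ is therefore optimal in every market, and we fix it. When $A_i\neq0$, observing wealth in period $i$ amounts to observing $v_i^\top(R_t-R_{t_i})$, where $v_i:=A_i/|A_i|$.

The regret is the expected utility lost relative to an investor who holds $x\in K$ at the same prices:
$$\operatorname{Reg}(x):=J(x)-J(A)=\frac12\,\mathbb E\int_0^Tg(t)\big(|A_t-\theta_t|^2-|x-\theta_t|^2\big)dt. \tag{2.1}$$
This is the pseudo-regret of bandit theory (Bubeck and Cesa-Bianchi, 2012). If the drift is constant, its maximum over $K$ is the loss against the Merton solution with constraint $\mathcal U$. Define
$$\mathfrak R_T(\Delta,B):=\inf_{\text{learners}}\ \sup_{\text{markets with }|\theta|\le B}\ \sup_{x\in K}\operatorname{Reg}(x).$$
We write $\mathfrak R^+_T$ when the learners are mean-constrained, and $\mathfrak R_T^{\rm ex}$ when the markets are exogenous. Clearly $\mathfrak R_T^{\rm ex}\le\mathfrak R_T\le\mathfrak R^+_T$.

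## 3. The Exact Minimax Regret

Let $\beta$ be the coordinate process on $m$-dimensional Wiener space. Define
$$\mathcal S:=\{S=S^\top\succ0:\ \operatorname{tr}S^{-2}\le1\}.$$
This set is convex, because the trace of a convex function of a symmetric matrix is convex. Let $\mathcal A$ be the set of bounded predictable $\mathcal S$-valued processes. Put
$$Y^S:=\int_0^Tg(t)S_t\,d\beta_t,\qquad \Phi(y):=\max_{x\in K}\Big\{x^\top y-\tfrac12G(T)|x|^2\Big\}.$$

For a probability $\mathbb Q$ with square-integrable density, let $\mathrm{KL}_t(\mathbb Q)$ be its entropy relative to Wiener measure on $\sigma(\beta_s:s\le t)$. Define
$$\mathcal D(\mathbb Q):=\mathrm{KL}_T(\mathbb Q)+\omega\int_0^T\mathrm{KL}_t(\mathbb Q)\,dt,\qquad 
\mathcal E[\zeta]:=\sup_{\mathbb Q}\big\{\mathbb E_{\mathbb Q}\zeta-\mathcal D(\mathbb Q)\big\}.$$
For $\omega=0$ and $\zeta$ with all exponential moments, the Gibbs variational formula gives $\mathcal E[\zeta]=\log\mathbb Ee^\zeta$.

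**Theorem 3.1.** *Fix $m\ge1$, $T>0$ and $\omega\in\{0,1\}$. Let $\Delta\to0$ and $B\to\infty$ with $B^2\Delta\to0$. Then both $\mathfrak R_T(\Delta,B)$ and $\mathfrak R^+_T(\Delta,B)$ converge to*
$$V_T:=\inf_{S\in\mathcal A}\mathcal E\big[\Phi(Y^S)\big].$$
*In particular, without consumption,*
$$V_T=\log\inf_{S\in\mathcal A}\mathbb E\Big[\max_{x\in K}\exp\Big(x^\top\!\int_0^TS_t\,d\beta_t-\frac T2|x|^2\Big)\Big]. \tag{3.1}$$

The proof is in Appendix B.

*Remark 3.2.* With $S=I$, the expectation in (3.1) is the price of the hindsight option. This choice is feasible only for $m=1$. In that case it is optimal by convexity, and $\mathcal U=[0,1]$ gives the Ordentlich–Cover value $\log(1+|\sigma|\sqrt{T/2\pi})$.

For general $m$, the formal HJB equation of the infimum in (3.1) is
$$\partial_tw+\tfrac12\big(\operatorname{tr}\sqrt{\nabla^2w}\,\big)^2=0,\qquad w(T,\cdot)=e^{\Phi}.$$
The loss of price data thus replaces the trace in the pricing equation by the squared trace of the square root. Our proof does not use this equation or any regularity of its solution.

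## 4. Gaussian Policies and Long Horizons

Throughout this section, $m\ge2$ and $K$ has nonempty interior. Write
$$g_i:=g(t_i),\qquad H_i:=g(0)+G(t_i),\qquad z_i:=\int_{t_i}^{t_{i+1}}g\,dR .$$
The scalar $A_i^\top z_i$ can be computed from the wealth path.

**Algorithm 1.** Set $Y_0=0$ and $\lambda_i=\sqrt{\kappa g_i/H_{i+1}}$. In period $i$:

1. Solve the quadratic program $a_i=\arg\max_{x\in K}\{x^\top Y_i-\frac12H_i|x|^2\}$.
2. Draw $A_i\sim\mathcal N(a_i,Q_i)$, where $Q_i=\lambda_i\Big(I-\dfrac{a_ia_i^\top}{\lambda_i+|a_i|^2}\Big)$.
3. Update $Y_{i+1}=Y_i+(Q_i+a_ia_i^\top)^{-1}A_i\,(A_i^\top z_i)$.

In wealth fractions, the policy has mean and mode $\mu_i=\sigma^{-\top}a_i\in\mathcal U$, and covariance
$$\lambda_i\Big(\Sigma^{-1}-\frac{\mu_i\mu_i^\top}{\lambda_i+\mu_i^\top\Sigma\mu_i}\Big).$$
The first term is the logarithmic-utility covariance of Li, Yu, Yuan and Zeng (2026) at temperature $g_i\lambda_i$. The second term damps exploration along $\mu_i$, since rescaling a position reveals nothing new.

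**Theorem 4.1.** *Let $B\ge\sqrt\kappa$. For every grid, every market with $|\theta|\le B$ and every $x\in K$, Algorithm 1 satisfies*
$$\operatorname{Reg}(x)\le\frac{\kappa g(0)}2+(1+2B\sqrt\Delta)^2\sum_{i=0}^{n-1}\Delta\Big[(m-1)g_i\lambda_i+\frac{(m+1)^2g_i^2}{2H_{i+1}}\Big].$$
*If $\omega=0$, the algorithm does not use $T$, and the sum is at most*
$$2(m-1)\sqrt{\kappa T}+\tfrac12(m+1)^2\log(1+T).$$

The next theorem shows that the leading term cannot be improved, even by learners who ignore the constraint.

**Theorem 4.2.** *Let $T\to\infty$ with $B\ge\sqrt\kappa$ and $B^2\Delta\to0$. Then $\mathfrak R_T(\Delta,B)$, $\mathfrak R_T^+(\Delta,B)$, $V_T$ and the worst-case regret of Algorithm 1 are all asymptotic to*
$$k_\omega\,(m-1)\sqrt\kappa\;T^{\omega+1/2},\qquad k_0=2,\qquad k_1=\sqrt{\frac\pi2}\,\frac{\Gamma(5/4)}{\Gamma(7/4)}.$$

**Proposition 4.3.** *Suppose $K$ contains a closed ball of radius $2\delta$. For every grid and every learner whose kernels are point masses, there are an exogenous market with $|\theta|\le\sqrt\kappa$ and an $x\in K$ such that $\operatorname{Reg}(x)\ge\delta^2G(T)/2$.*

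The lower bounds in Theorems 3.1 and 4.2 use markets that react to past trades. The last result measures how much this matters.

**Theorem 4.4.** *Let $\omega=0$, $T\to\infty$ and $\Delta\to0$. Then*
$$\mathfrak R^{\rm ex}_T(\Delta,\sqrt\kappa)\sim\frac\pi2\,(m-1)\sqrt{\kappa T}.$$
*The lower bound already holds for deterministic, piecewise constant drifts.*

These four results are proved in Appendix C.

*Remark 4.5.* The learners used for the upper bound in Theorem 4.4 are not mean-constrained. For mean-constrained learners in exogenous markets, we show only that the lower and upper limiting constants lie in $[\pi/2,2]$.

## Appendix A. Estimates on Wiener space

Call a process $b$ *elementary* if, for some finite partition $(s_k)$ of $[0,T]$, its value on $[s_k,s_{k+1})$ is a bounded continuous function of $(\beta_{s_0},\dots,\beta_{s_k})$. Elementary processes are dense among the square-integrable predictable processes. For such $b$, the exponential
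$$\mathcal Z_t(b):=\exp\Big(\int_0^tb^\top d\beta-\frac12\int_0^t|b|^2ds\Big)$$
is a continuous function of the path $\beta$.

**Lemma A.1.**

*(i) If $F$ is a predictable matrix process with $\|F\|\le\Lambda$, then $\log\mathbb Ee^{p|Y^F|}\le C(1+p^2\Lambda^2)$ for all $p>0$, where $C=C(m,T)$.*

*(ii) If $\zeta,\zeta'$ have all exponential moments and $0<\delta<1/3$, then for every $\mathbb Q$,*
$$\mathbb E_{\mathbb Q}\zeta'-(1-\delta)\mathcal D(\mathbb Q)\le(1-3\delta)\mathcal E[\zeta]+\delta\log\mathbb Ee^{3\zeta}+\delta\log\mathbb Ee^{(\zeta'-\zeta)/\delta}.$$

*(iii) The variables $\mathcal Z_T(b)$, with $b$ elementary, are $L^2$-dense among the square-integrable probability densities. On this set of densities, $\mathcal D$ is $L^2$-continuous.*

*Proof.* (i) Use $e^{p|y|}\le\sum_{j,\pm}e^{\pm p\sqrt m\,y_j}$ and the exponential martingale of each coordinate.

(ii) The left-hand side equals
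$$(1-3\delta)\big(\mathbb E_{\mathbb Q}\zeta-\mathcal D\big)+\delta\big(\mathbb E_{\mathbb Q}[3\zeta]-\mathcal D\big)+\delta\big(\mathbb E_{\mathbb Q}[(\zeta'-\zeta)/\delta]-\mathcal D\big).$$
Apply $\mathcal D\ge\mathrm{KL}_T$ and the Gibbs inequality to the last two terms.

(iii) Approximate a density by smooth cylindrical densities that have bounded derivatives and are bounded away from $0$ and $\infty$. By Clark's formula, each of these is the stochastic exponential of a bounded predictable process. Approximate that process in $L^2$ by uniformly bounded elementary ones. The exponentials converge in probability and are bounded in $L^4$, so they converge in $L^2$.

Finally, $L^2$-convergence of densities passes to their conditional expectations. It therefore gives convergence of each $\mathrm{KL}_t$, with a bound uniform in $t$. ∎

## Appendix B. Proofs of results in Section 3

Since $\mathfrak R_T\le\mathfrak R^+_T$, Theorem 3.1 follows from the two bounds below.

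### B.1 Upper bound: $\limsup\mathfrak R_T^+\le V_T$

Fix $S^\circ\in\mathcal A$ with $\|S^\circ\|\le\Lambda$. The set $\mathcal S_\Lambda:=\{S\in\mathcal S:\|S\|\le\Lambda\}$ is compact and convex.

*Step 1: potentials.* For an integer $N$, let $s_k=kT/N$ and $\gamma_k=g(s_{k+1})$. Start from $\Psi_N=\Phi$. Given $\Psi_{k+1}$, mollify it and add a constant to obtain $\widetilde\Psi_{k+1}$ with
$$\Psi_{k+1}\le\widetilde\Psi_{k+1}\le\Psi_{k+1}+N^{-2}.$$
For $t\in[s_k,s_{k+1}]$, define
$$\psi_k(t,y;S):=\gamma_k\log\mathbb E\exp\Big\{\gamma_k^{-1}\widetilde\Psi_{k+1}\Big(y+S\int_t^{s_{k+1}}g\,d\beta\Big)\Big\},\qquad 
\Psi_k(y):=\min_{S\in\mathcal S_\Lambda}\psi_k(s_k,y;S).$$

The function $\Phi$ satisfies
$$f(y+z)\le f(y)+\max_{x\in K}x^\top z\qquad\text{for all }y,z,$$
and each operation above preserves this inequality. All these functions are therefore Lipschitz, which justifies the mollification. The same inequality gives
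$$\nabla\psi_k\in K. \tag{B.1}$$

The derivatives of $\widetilde\Psi_{k+1}$ of each positive order are bounded. Hence so are the $y$-derivatives of $\psi_k$, uniformly in $(t,S)$. The heat equation for $e^{\psi_k/\gamma_k}$ gives
$$\partial_t\psi_k+\frac{g^2}2\operatorname{tr}(S^2\nabla^2\psi_k)=-\frac{g^2}{2\gamma_k}|S\nabla\psi_k|^2\le-\frac g2|S\nabla\psi_k|^2. \tag{B.2}$$
In particular, $\partial_t\psi_k$ is bounded and Lipschitz in $(t,y)$.

*Step 2: $\limsup_{N}\Psi_0(0)\le\mathcal E[\Phi(Y^{S^\circ})]$.* On each block, let $S^N$ be the time average of $S^\circ$ over the preceding block. On the first block, use any fixed element of $\mathcal S_\Lambda$. Then $S^N$ is $\mathcal S_\Lambda$-valued and converges to $S^\circ$ in $L^2$. Put
$$\zeta_N=\Phi(Y^{S^N}),\qquad \zeta_k=\gamma_k\log\mathbb E\big[e^{\zeta_{k+1}/\gamma_k}\,\big|\,\beta_s,\ s\le s_k\big].$$
Backward induction gives $\Psi_k(\int_0^{s_k}gS^Nd\beta)\le\zeta_k+(N-k)N^{-2}$. Thus $\Psi_0(0)\le\zeta_0+1/N$.

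Let $\mathbb Q$ have density $\prod_ke^{(\zeta_{k+1}-\zeta_k)/\gamma_k}$. This density is square integrable by Lemma A.1(i) and Jensen's inequality. We have
$$\mathbb E_{\mathbb Q}[\zeta_{k+1}-\zeta_k]=\gamma_k\big(\mathrm{KL}_{s_{k+1}}-\mathrm{KL}_{s_k}\big).$$
Summing by parts and using that $\mathrm{KL}_t$ is nondecreasing, we obtain
$$\zeta_0=\mathbb E_{\mathbb Q}\zeta_N-\mathrm{KL}_T-\frac{\omega T}N\sum_{k=1}^{N-1}\mathrm{KL}_{s_k}\le\mathbb E_{\mathbb Q}\zeta_N-\Big(1-\frac TN\Big)\mathcal D(\mathbb Q).$$
Apply Lemma A.1(ii) with $\zeta'=\zeta_N$ and $\zeta=\Phi(Y^{S^\circ})$. For fixed $\delta$, its last term vanishes as $N\to\infty$, since part (i) provides uniform integrability. Letting $\delta\downarrow0$ proves the claim.

*Step 3: the learner.* Fix $N$ and set $Y_0=0$. At the first grid time in $[s_k,s_{k+1})$, select measurably a minimizer $S$ in the definition of $\Psi_k(Y_i)$. Keep it for all grid times in that block.

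In period $i$, let $a=\nabla\psi_k(t_i,Y_i;S)$. Take an orthonormal eigenbasis of $S$, with eigenvalues $\varsigma_j$. Let $v$ be the $j$th basis vector with probability $\varsigma_j^{-2}$, and $0$ with the remaining probability. Then $\mathbb E_i[vv^\top]=S^{-2}$. With $\chi$ independent and uniform on $[-1,1]$, set
$$A_i=(v^\top S^2a+\Delta\chi)\,v,\qquad Y_{i+1}=Y_i+y_i,\qquad y_i=S^2vv^\top\int_{t_i}^{t_{i+1}}g\,dR .$$
Almost surely $A_i\ne0$ whenever $v\neq0$, so $y_i$ is observable. Moreover,
$$\mathbb E_iA_i=a,\qquad \mathbb E_i|A_i|^2=|Sa|^2+O(\Delta^2).$$
By (B.1), the learner is mean-constrained.

Conditional independence and $B^2\Delta\to0$ give, uniformly over markets,
$$\mathbb E_iy_i=\mathbb E_i\int_{t_i}^{t_{i+1}}g\theta\,dt,\qquad \mathbb E_i[y_iy_i^\top]=g(t_i)^2S^2\Delta+o(\Delta),\qquad\mathbb E_i|y_i|^3=O(\Delta^{3/2}).$$
By Taylor's formula and (B.2), the conditional expected increment of $\psi_k$ over the period is at most
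$$a^\top\mathbb E_iy_i-\tfrac12g(t_i)|Sa|^2\Delta+o(\Delta)=\mathbb E_i\int_{t_i}^{t_{i+1}}g\big(A_i^\top\theta-\tfrac12|A_i|^2\big)dt+o(\Delta).$$

At each of the $N$ block ends, rounding to the grid costs $O(\Delta)$. Changing the potential there costs nothing, because $\Psi_{k+1}\le\widetilde\Psi_{k+1}=\psi_k(s_{k+1},\cdot\,;S)$. Summing over the periods gives, for every $x\in K$,
$$J(x)=\mathbb E\big[x^\top Y_n\big]-\tfrac12G(T)|x|^2\le\mathbb E\Phi(Y_n)\le\Psi_0(0)+J(A)+o(1).$$
Thus $\limsup\mathfrak R_T^+\le\Psi_0(0)$. Let $N\to\infty$ and minimize over $S^\circ$. ∎

### B.2 Lower bound: $\liminf\mathfrak R_T\ge V_T$

Let $\ell:=\liminf\mathfrak R_T$. It is finite by B.1, and it is nonnegative because one may take $\theta\equiv x$. Choose a sequence of grids and learners whose worst-case regrets tend to $\ell$. Fix a small $\varepsilon>0$.

*Step 1: normalized observations.* Let $v_i=A_i/|A_i|$, or a fixed unit vector if $A_i=0$. Let $D_i$ be the mean of $v_iv_i^\top$ under $\pi_i$. It has trace one and is known before the draw.

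Add an independent Brownian motion $W'$ to $\mathbb F$, and put $R'=W'+\sqrt\varepsilon\int\theta\,dt$. In period $i$, define
$$S_t:=(D_i+\varepsilon I)^{-1/2},\qquad d\beta^\Delta_t:=S_t\big(v_iv_i^\top dR_t+\sqrt\varepsilon\,dR'_t\big),\qquad \Xi_t:=S_t(v_iv_i^\top+\varepsilon I)S_t. \tag{B.3}$$
Set $Y^\Delta:=\int_0^TgS\,d\beta^\Delta$. The process $S$ takes values in the compact convex set
$$\mathcal S^\varepsilon:=\{S=S^\top:\ 0\prec S\preceq\varepsilon^{-1/2}I,\ \operatorname{tr}S^{-2}\le1+m\varepsilon\}.$$
Let $\mathcal G_t$ be generated by the seeds $\xi_i$ with $t_i<t$ and by the paths of $\int v^\top dR$ and $R'$ up to time $t$. For $t$ in period $i$,
$$\mathbb E[\Xi_t\mid\mathcal G_{t_i}]=I,\qquad \|\Xi_t\|\le1+1/\varepsilon. \tag{B.4}$$

Let $\mathbb P^0$ refer to the market $\theta=0$. Under $\mathbb P^0$, the process $\beta^\Delta$ is a continuous martingale with bracket $\int\Xi\,dt$. By (B.4) and Doob's inequality, this bracket converges to $tI$ in $L^2$, uniformly in $t$. The martingale central limit theorem gives a subsequence along which $(\beta^\Delta,Y^\Delta)$ converges in law to a pair $(\beta,Y)$, where $\beta$ is a Brownian motion. All moments are bounded along the sequence.

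*Step 2: $\mathbb E[Y\mid\beta]=Y^{\bar S}$ for an $\mathcal S^\varepsilon$-valued process $\bar S$.* Since $\mathbb EY=0$, martingale representation gives this identity for some square-integrable predictable matrix process $\bar S$. It remains to locate its values.

Let $h$ be the support function of $\mathcal S^\varepsilon$ in the space of all $m\times m$ matrices. For an elementary matrix process $F$,
$$\mathbb E\int_0^Tg\operatorname{tr}(\bar SF^\top)\,dt=\mathbb E\Big[Y^\top\!\int_0^TF\,d\beta\Big]=\lim\mathbb E^0\int_0^Tg\operatorname{tr}\big(S\,\Xi\,F(\beta^\Delta)^\top\big)dt .$$
Outside a bounded number of periods, $F_t(\beta^\Delta)$ is known before the current draw. By (B.4), we may therefore replace $\Xi$ by $I$ in the limit. Hence
$$\mathbb E\int_0^Tg\operatorname{tr}(\bar SF^\top)\,dt\le\mathbb E\int_0^Tg\,h(F)\,dt .$$
By density, this holds for all square-integrable predictable $F$. Take $F$ to be a rational matrix times the indicator of a predictable set. Since $\mathcal S^\varepsilon$ is closed and convex, we conclude that $\bar S\in\mathcal S^\varepsilon$ almost everywhere.

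*Step 3: the markets.* Take finitely many points $x_j\in K$, probabilities $p_j$ summing to one, and elementary processes $b^j$. In market $j$, the drift in period $i$ is
$$\theta_t=S_{t_i}\,b^j_{t_i}(\beta^\Delta).$$
This recursion defines a market in the sense of Definition 2.2. Its drift is bounded by $\varepsilon^{-1/2}\|b^j\|_\infty$, which is eventually less than $B$.

The drift is a function of the observations generating $\mathcal G$. By Girsanov's theorem, their law in market $j$ has the following density on $\mathcal G_t$ with respect to $\mathbb P^0$:
$$L^j_t=\exp\Big(\int_0^t(b^j)^\top d\beta^\Delta-\frac12\int_0^t(b^j)^\top\Xi\,b^j\,ds\Big).$$
Here $b^j$ is frozen at the grid times. Put $L=\sum_jp_jL^j$.

In market $j$, the integral defining $Y^\Delta$ has drift $gS^2(vv^\top+\varepsilon I)\theta$. Its conditional mean before the draw is $g\theta$. The benchmark therefore earns
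$$J^j(x_j)=\mathbb E^0\big[L^j_T\big(x_j^\top Y^\Delta-\tfrac12G(T)|x_j|^2\big)\big].$$

For the learner, let $Z$ be the stochastic exponential of $\int A^\top dR$. It is $\mathcal G$-adapted and satisfies $\mathbb E^0Z_t\le1$. The Gibbs inequality gives
$$\sum_jp_j\,\mathbb E^j\log Z_t\le\mathbb E^0[L_t\log L_t].$$
Finite regret makes $A$ square integrable, so $J^j(A)=\mathbb E^j[\log Z_T+\omega\int_0^T\log Z_t\,dt]$. The worst-case regret is thus at least
$$\sum_jp_j\mathbb E^0\big[L^j_T\big(x_j^\top Y^\Delta-\tfrac12G(T)|x_j|^2\big)\big]-\mathbb E^0\Big[L_T\log L_T+\omega\int_0^TL_t\log L_t\,dt\Big].$$

By Step 1, the difference between $L_t^j$ and $\mathcal Z_t(b^j)$ evaluated at $\beta^\Delta$ tends to zero in probability. All moments of $L^j_t$ are uniformly bounded. Passing to the limit and conditioning on $\beta$ gives
$$\ell\ge\sum_jp_j\mathbb E\big[\mathcal Z_T(b^j)\big(x_j^\top Y^{\bar S}-\tfrac12G(T)|x_j|^2\big)\big]-\mathcal D\Big(\sum_jp_j\mathcal Z_T(b^j)\Big), \tag{B.5}$$
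where a measure is identified with its density.

*Step 4: optimization.* The process $\bar S$ was obtained under $\mathbb P^0$, so it does not depend on $(x_j,p_j,b^j)$. Fix $\mathbb Q$ and a finite set $\{x_j\}\subset K$. Partition Wiener space into events $E_j$ on which $x_j$ maximizes $x^\top Y^{\bar S}-\frac12G(T)|x|^2$ over this set.

Take $p_j=\mathbb Q(E_j)$. By Lemma A.1(iii), we can make $p_j\mathcal Z_T(b^j)$ approach $1_{E_j}\,d\mathbb Q/d\mathbb P$ in $L^2$. Refining the finite set, we deduce from (B.5) that
$$\ell\ge\mathbb E_{\mathbb Q}\Phi(Y^{\bar S})-\mathcal D(\mathbb Q).$$
Hence $\ell\ge\mathcal E[\Phi(Y^{\bar S})]$.

It remains to remove $\varepsilon$. While $\operatorname{tr}(\bar S+sI)^{-2}\ge1$, its derivative in $s$ is at most $-2/\sqrt m$, by the power mean inequality. Therefore $S':=\bar S+m^{3/2}\varepsilon I$ belongs to $\mathcal A$. Apply Lemma A.1 with $\zeta=\Phi(Y^{\bar S})$, $\zeta'=\Phi(Y^{S'})$ and $\delta=\varepsilon^{3/2}$. With $C$ independent of $\varepsilon$, this gives
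$$V_T\le\mathcal E[\zeta']\le(1-3\delta)\ell+\frac{C\delta}\varepsilon+C\delta\Big(1+\frac{\varepsilon^2}{\delta^2}\Big)\le\ell+3C\sqrt\varepsilon .$$
Let $\varepsilon\downarrow0$. ∎

## Appendix C. Proofs of results in Section 4

Throughout this appendix, $d:=m-1$.

### Proof of Theorem 4.1

We use the follow-the-leader argument for strongly convex losses (cf. Hazan, Agarwal and Kale, 2007). Let $\phi_i$ be the optimal value of the quadratic program. Put $y_i=Y_{i+1}-Y_i$ and $h_i=H_{i+1}-H_i\le g_i\Delta$.

The objective of the program at $x\in K$ is at most $\phi_i-\frac12H_i|x-a_i|^2$. Adding $x^\top y_i-\frac12h_i|x|^2$ and maximizing over $x$ gives
$$\phi_{i+1}-\phi_i\le a_i^\top y_i-\tfrac12h_i|a_i|^2+\frac{|y_i-h_ia_i|^2}{2H_{i+1}} .$$
Averaging over the draw turns $y_i$ into $z_i$. Since $\phi_0\le0$, it follows that
$$\mathbb E\phi_n-J(A)\le\sum_i\mathbb E\Big[\frac{h_i}2\operatorname{tr}Q_i+\frac{|y_i-h_ia_i|^2}{2H_{i+1}}\Big]. \tag{C.1}$$

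Drop the index $i$ and let $\Theta=Q+aa^\top$. This matrix has $d$ eigenvalues equal to $\lambda$ and one in $[\lambda,\lambda+|a|^2]$. The Gaussian fourth-moment formula yields
$$\mathbb E_i\big[|A|^2A^\top\Theta^{-2}A\big]=\operatorname{tr}\Theta\,\operatorname{tr}\Theta^{-1}+2m-2|a|^2a^\top\Theta^{-2}a\le\tau:=\frac{d|a|^2}\lambda+m^2+2m .$$
Thus $\mathbb E_i|y|^2$ is the expectation of a nonnegative quadratic form in $z$ whose trace is at most $\tau$. Splitting $z$ into its Brownian and drift parts, and using $|a|\le B$ and $\tau\ge1$, gives
$$\mathbb E_i|y|^2\le(1+B\sqrt\Delta)^2g_i^2\tau\Delta,\qquad \mathbb E_i|y-ha|^2\le(1+2B\sqrt\Delta)^2g_i^2\tau\Delta. \tag{C.2}$$

For any $\lambda>0$ and $|a|^2\le\kappa$,
$$\frac{\operatorname{tr}Q}2+\frac{\lambda^2\tau}{2\kappa}=\frac\lambda2\Big[d+\frac\lambda{\lambda+|a|^2}+\frac{d|a|^2}\kappa\Big]+\frac{(m^2+2m)\lambda^2}{2\kappa}\le d\lambda+\frac{(m+1)^2\lambda^2}{2\kappa}. \tag{C.3}$$
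Indeed, the bracket is convex in $|a|^2$ and is at most $2d+\lambda/\kappa$ at both endpoints of $[0,\kappa]$.

Now combine (C.1)–(C.3) with $\lambda_i^2/\kappa=g_i/H_{i+1}$ and $\mathbb E\phi_n\ge J(x)-\kappa g(0)/2$. This proves the first bound. For $\omega=0$ we have $H_{i+1}=1+t_{i+1}$, and comparison with integrals gives the second. ∎

### Proof of Theorem 4.2

Let $\bar g(s)=1-\omega s$ and $\bar G(s)=\int_0^s\bar g$. A beta integral shows that
$$k_\omega=\int_0^1\bar g^{3/2}\,\bar G^{-1/2}\,ds .$$
The bound of Theorem 4.1 is $(1+o(1))k_\omega d\sqrt\kappa\,T^{\omega+1/2}+O(T^\omega\log T)$. It therefore suffices to prove the matching lower bound for $\mathfrak R_T(\Delta,\sqrt\kappa)$, uniformly in $\Delta\le1$. The claim for $V_T$ then follows from Theorem 3.1 by a diagonal choice of $(\Delta,B)$.

*Step 1: the market.* Fix a nonzero $x_0\in\operatorname{int}K$. Let $\kappa_0=|x_0|^2$, and let $\Pi$ be the projection onto $x_0^\perp$. Fix $\epsilon>0$ and a positive nonincreasing $\varphi\in C^1([0,1])$. Put
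$$\alpha=\sqrt{(1/\varphi)'},\qquad \alpha_i=T^{-1/4}\alpha(t_i/T).$$

Given a learner, use the notation of (B.3) with $\varepsilon=\epsilon T^{-1/2}$. Let $U\sim\mathcal N(x_0,T^{-1/2}\varphi(0)\Pi)$ be independent of the noises and seeds. Let $M_i$ and $P_i$ be its conditional mean and covariance given $\mathcal G_{t_i}$. In period $i$, set
$$\theta_i=M_i+\alpha_iS_{t_i}(U-M_i).$$

The observations are linear in $U$, with Gaussian noise and observable coefficients. The posterior is therefore Gaussian, and on $x_0^\perp$,
$$T^{-1/2}P_i^{-1}=\frac{I}{\varphi(0)}+\sum_{l<i}\frac\Delta T\,\alpha(t_l/T)^2\,\Pi\,\Xi_{t_l}\Pi .$$
By (B.4), $\mathbb E\operatorname{tr}\Xi^2\le m(1+1/\varepsilon)$. The martingale part of the sum thus has variance $O(\Delta/(\varepsilon T))=O(T^{-1/2})$. Hence
$$\max_i\big\|\sqrt T P_i-\varphi(t_i/T)\Pi\big\|\to0\quad\text{in probability}. \tag{C.4}$$
We also have $P_i\preceq P_0$ and $\|\alpha_iS_{t_i}\|\le C$. By Doob's inequality, for every $p<\infty$,
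$$\Big\|\,|U-x_0|+\max_i|M_i-x_0|+\max_i|\theta_i-x_0|\,\Big\|_{L^p}=O(T^{-1/4}). \tag{C.5}$$
These estimates are uniform over learners.

*Step 2: truncation.* The distance from $\theta_i$ to $A_i$ is at least its distance to the line through $v_i$. With benchmark $U$, the bracket in (2.1) is therefore at least
$$f_i:=|\theta_i|^2-(v_i^\top\theta_i)^2-|U-\theta_i|^2 .$$

Replace the drift by $x_0$ from the first period in which it leaves $K$. Replace the benchmark by $x_0$ if $U\notin K$. For each value of $U$, this gives an admissible market and benchmark.

By (C.5), a replacement occurs with probability $O(T^{-p})$ for every $p$. In both the original and the modified system, $f_i$ is bounded in $L^2$. The learner's worst-case regret is thus at least
$$\frac12\sum_ih_i\,\mathbb Ef_i-o(1),\qquad h_i=\int_{t_i}^{t_{i+1}}g\,dt,$$
where the expectation refers to the original system.

*Step 3: one period.* Suppress indices. A direct calculation gives
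$$\mathbb E[f_i\mid\mathcal G_{t_i}]=M^\top(I-D)M+2\alpha_i\operatorname{tr}(SP)-\operatorname{tr}P-\alpha_i^2\operatorname{tr}(SDSP).$$
The last term is $O(T^{-1})$, because $SDS\preceq I$. The whole expression is always at least $-CT^{-1/2}$.

Let $\Pi_M$ be the projection onto $M^\perp$, and put $y=\epsilon+\sqrt T\operatorname{tr}(\Pi_MD)/d$. Since $\operatorname{tr}D=1$,
$$\sqrt T\,M^\top(I-D)M=d|M|^2(y-\epsilon).$$
The matrix $T^{-1/4}S=(\sqrt TD+\epsilon I)^{-1/2}$ has norm at most $\epsilon^{-1/2}$. Jensen's inequality gives
$$\operatorname{tr}(T^{-1/4}S\,\Pi_M)\ge d\,y^{-1/2}.$$

Now use (C.4), (C.5) and $\alpha\varphi=|\varphi'|^{1/2}$. With probability tending to one, uniformly in $i$,
$$\begin{aligned}\sqrt T\,\mathbb E[f_i\mid\mathcal G_{t_i}]&\ge d\Big(|M|^2(y-\epsilon)+2|\varphi'|^{1/2}y^{-1/2}-\varphi\Big)-o(1)\\ &\ge d\Big(3(\kappa_0|\varphi'|)^{1/3}-\varphi-\kappa_0\epsilon\Big)-o(1).\end{aligned}$$
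Here $\varphi$ and $\varphi'$ are evaluated at $t_i/T$. The second step is the arithmetic–geometric mean inequality.

Sum over $i$, let $\epsilon\downarrow0$, and integrate by parts. This yields
$$\liminf\frac{\mathfrak R_T(\Delta,\sqrt\kappa)}{T^{\omega+1/2}}\ge\frac d2\int_0^1\Big(3\bar g\,(\kappa_0|\varphi'|)^{1/3}-\bar G|\varphi'|\Big)ds-\frac d2\,\bar G(1)\varphi(1).$$
Choose $\varphi(1)=1/N$ and $|\varphi'|=\min\{N,\sqrt{\kappa_0}(\bar g/\bar G)^{3/2}\}$. As $N\to\infty$, the right-hand side tends to $k_\omega d\sqrt{\kappa_0}$. Finally, let $\kappa_0\uparrow\kappa$. ∎

### Proof of Proposition 4.3

Let $x_0$ be the center of the ball. For $|z|=\delta$, use the benchmark $x_0+z$ and the drift
$$\theta_i=x_0+2(I-v_iv_i^\top)z\in K .$$
The learner is deterministic and $A_i^\top\theta_i=A_i^\top x_0$. By induction, her actions are functions of the past of $W$ and do not depend on $z$. The market is therefore exogenous, and $J(A)\le\frac12G(T)|x_0|^2$.

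Averaging over $z$ uniform on the sphere, the mean of $J(x_0+z)$ is
$$G(T)\Big(\tfrac12|x_0|^2+\frac{2d}m\delta^2-\tfrac12\delta^2\Big).$$
Since $2d/m\ge1$, some $z$ gives the stated regret. ∎

### Proof of Theorem 4.4

**Upper bound.** Fix $\delta\in(0,1)$. Run Algorithm 1 with $K$ replaced by the centered ball $K'$ of radius $\sqrt{\kappa'}:=\sqrt\kappa+\delta$, and with
$$\lambda_i^2=\kappa'\Big(\frac1{H_{i+1}}-\frac{1-\delta}{H_n}\Big).$$
In an exogenous market, the variables $y_i-z_i$ are martingale differences conditionally on $\mathcal F_T$. Hence
$$\mathbb E|Y_n|^2=\mathbb E|R_T|^2+\sum_i\mathbb E|y_i-z_i|^2,\qquad \mathbb E|y_i-h_ia_i|^2=\mathbb E|y_i-z_i|^2+O(\Delta).$$

Gaussian moments give $\|y_i-z_i\|_{L^4}\le C\sqrt{\Delta/\lambda_i}$, and $\lambda_i^{-1}=O(\sqrt T)$. By Burkholder's inequality, $\rho:=|W_T|+|Y_n-R_T|$ satisfies $\mathbb E\rho^4=O(T^3)$. Since $|Y_n|\le\sqrt\kappa\,T+\rho$,
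$$\mathbb E\Big[\frac{|Y_n|^2}{2H_n}-\phi_n\Big]=\frac{H_n}2\,\mathbb E\operatorname{dist}(Y_n/H_n,K')^2\le\frac{\mathbb E\rho^4}{2\delta^2H_n^3}=O(1).$$

We also have $\mathbb E|R_T|^2/(2H_n)\ge J(x)-\kappa/2$. Substituting into (C.1) gives
$$\operatorname{Reg}(x)\le\frac12\sum_i\mathbb E\Big[\Delta\operatorname{tr}Q_i+|y_i-z_i|^2\Big(\frac1{H_{i+1}}-\frac1{H_n}\Big)\Big]+O(\log T).$$
Use $\mathbb E|y_i-z_i|^2\le\mathbb E|y_i|^2$, the first bound in (C.2), and (C.3) with $\kappa'$ in place of $\kappa$. We obtain
$$\operatorname{Reg}(x)\le(1+o(1))\,d\sqrt{\kappa'T}\int_0^1\sqrt{1/s-1+\delta}\;ds .$$
The integral tends to $\pi/2$ as $\delta\downarrow0$.

**Lower bound.** *Step 1: the prior.* Keep $x_0$, $\kappa_0$ and $\Pi$ as above, and let $\hat x=x_0/|x_0|$. Fix an integer $N$ and a positive continuous function $q$ on $[0,1]$. Put $q_k=q(k/N)/N$. Divide the grid into consecutive blocks $I_1,\dots,I_N$ of lengths $T_k=T/N+O(1)$.

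Let $(\zeta_k)$ be a centered Gaussian random walk in $x_0^\perp$, with $\operatorname{Cov}\zeta_0=N\Pi$ and $k$th step covariance $q_k\Pi$. Let $\varrho_k$ be independent standard normal variables. On $I_k$, use the drift
$$\theta^k=x_0+T^{-1/4}\zeta_k+T^{-3/8}\varrho_k\hat x .$$
The benchmark is the time average $\bar\theta$ of the drift.

Given the Gaussian variables, the drift is deterministic. It stays in $K$ except with probability $O(T^{-p})$ for every $p$. As in the proof of Theorem 4.2, the worst-case regret is therefore at least
$$\frac12\sum_k\mathbb E\ell_k-\frac12\,\mathbb E\int_0^T|\bar\theta-\theta_t|^2dt-o(1),\qquad \ell_k:=\int_{I_k}\big(|\theta^k|^2-(v_t^\top\theta^k)^2\big)dt. \tag{C.6}$$
The steps of the walk are independent, so
$$T^{-1/2}\,\mathbb E\int_0^T|\bar\theta-\theta_t|^2dt\to d\sum_kq_k\frac{k-1}N\Big(1-\frac{k-1}N\Big). \tag{C.7}$$
We may restrict attention to sequences with $\mathbb E\ell_k=O(\sqrt T)$, since otherwise the desired bound is immediate.

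*Step 2: the loss in one block.* Write
$$\int_{I_k}v_tv_t^\top dt=(T_k-\eta_k)ff^\top+\mathcal I .$$
Here $f$ is a top unit eigenvector, and $\mathcal I\succeq0$ acts on $f^\perp$ and has trace $\eta_k$. With $y=(I-ff^\top)\theta^k$,
$$\ell_k=\eta_k|\theta^k|^2+y^\top\big((T_k-\eta_k)I-\mathcal I\big)y\ge\eta_k|\theta^k|^2+(T_k-2\eta_k)^+|y|^2 .$$
Hence $\eta_k=O_P(\sqrt T)$ and $|y|=O_P(T^{-1/4})$. It follows that $|\Pi f|=O_P(T^{-1/4})$.

Let $\mathcal O_k$ be generated by the seeds and the path of $\int v^\top dR$ through $I_k$. Let $P_k=\operatorname{Cov}(\zeta_k\mid\mathcal O_k)$, viewed as an operator on $x_0^\perp$, with $P_0=NI$. The posterior is Gaussian, and its covariance is bounded by that of the prior. Thus $\sqrt T\operatorname{Cov}(\theta^k\mid\mathcal O_k)$ differs from $\Pi P_k\Pi$ by $O(T^{-1/8})$. Since $f$ and $\eta_k$ are $\mathcal O_k$-measurable,
$$T^{-1/2}\,\mathbb E[\ell_k\mid\mathcal O_k]\ge\kappa_0T^{-1/2}\eta_k+\frac{\operatorname{tr}P_k}N-o_P(1). \tag{C.8}$$

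*Step 3: the information in one block.* For a unit vector $w\in x_0^\perp$, the marginal precision $w^\top P_k^{-1}w$ is the minimum over $\varrho\in\mathbb R$ of
$$w^\top(P_{k-1}+q_kI)^{-1}w+\varrho^2+\int_{I_k}\big(v_t^\top(T^{-1/4}w+T^{-3/8}\varrho\hat x)\big)^2dt .$$
Choose $\varrho=-T^{1/8}f^\top w/f^\top\hat x=O_P(T^{-1/8})$, which removes the component along $f$. The last two terms then sum to $T^{-1/2}w^\top\mathcal Iw+o_P(1)$. Summing over an orthonormal basis of $x_0^\perp$ gives
$$T^{-1/2}\eta_k\ge\operatorname{tr}P_k^{-1}-\operatorname{tr}(P_{k-1}+q_kI)^{-1}-o_P(1). \tag{C.9}$$

*Step 4: summation.* Insert (C.9) into (C.8), sum over $k$, and group the terms containing $P_k$. For $1\le k<N$, each eigenvalue $p$ of $P_k$ contributes
$$\frac{\kappa_0q_{k+1}}{p(p+q_{k+1})}+\frac pN\ge\frac{\kappa_0q_{k+1}}{(p+q_{k+1})^2}+\frac{p+q_{k+1}}N-\frac{q_{k+1}}N\ge3\Big(\frac{\kappa_0q_{k+1}}{4N^2}\Big)^{1/3}-\frac{q_{k+1}}N .$$
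The terms containing $P_N$ are nonnegative. The term containing $P_0$ is at least $-\kappa_0d/N$.

Since $\ell_k\ge0$, Fatou's lemma transfers this lower bound to expectations. Combining it with (C.6) and (C.7), and letting $N\to\infty$, we find
$$\liminf\frac{\mathfrak R^{\rm ex}_T(\Delta,\sqrt\kappa)}{\sqrt T}\ge\frac d2\int_0^1\Big(3\big(\kappa_0q(s)/4\big)^{1/3}-q(s)\,s(1-s)\Big)ds .$$
Let $q$ increase to $\frac12\sqrt{\kappa_0}\,(s(1-s))^{-3/2}$. The right-hand side tends to
$$\frac d2\sqrt{\kappa_0}\int_0^1\frac{ds}{\sqrt{s(1-s)}}=\frac\pi2\,d\sqrt{\kappa_0}.$$
Letting $\kappa_0\uparrow\kappa$ completes the proof. ∎
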